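# Robust Subspace Clustering by Bi-sparsity Pursuit: A Sharp Threshold for Subspace Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-sparsity pursuit is a non-convex program for clustering subspace data under sparse errors. Panahi, Bian, Krim and Dai gave conditions under which it has a local optimum with the true errors and no connections between clusters. Their model has a fixed number of $d$-dimensional subspaces with $\rho d$ Gaussian samples each, and they require a *balance* parameter $\epsilon$ of order $1/\sqrt d$. We determine how far this requirement can be relaxed. For noise fixed independently of the samples, the threshold is

$$\epsilon_*=\sqrt{\frac{\rho-1}{2\log d}}.$$

At $(1+\eta)\epsilon_*$ we construct orthogonal subspaces, with at most one error per sample, for which with high probability no regularization weight gives a correct local optimum. At $(1-\eta)\epsilon_*$ such an optimum exists with high probability for all large weights, assuming the usual affinity condition and at most $n^{1/3}$ errors per coordinate among the $n$ samples. Under the same two assumptions, $\epsilon=\log^{-5}d$ suffices even if the noise is chosen after seeing the samples.

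## 1. Introduction

High-dimensional data often lie near a union of subspaces, and subspace clustering asks which samples share a subspace. Sparse Subspace Clustering (SSC) [2] expresses each column of the data matrix $L$ through the others:

$$\min_W\|W\|_1\quad\text{subject to}\quad LW=L,\quad \operatorname{diag}W=0. \tag{1}$$

Here $\|\cdot\|_1$ is the entrywise norm. When only $X=L+E$ is observed, with $E$ sparse, bi-sparsity pursuit [3] solves

$$\min_{W,E'}\|W\|_1+\lambda\|E'\|_1\quad\text{subject to}\quad (X-E')W=X-E',\quad\operatorname{diag}W=0. \tag{2}$$

The analysis of (2) by Panahi et al. [1] rests on a balance condition. It says that the corrupted coordinates of a sample carry at most about an $\epsilon$ fraction of the $\ell_1$ norm of any vector in the sum of the subspaces. If the subspaces were known, any $\epsilon<1$ would let $\ell_1$ regression remove the errors. The guarantee in [1] needs $\epsilon=O(d^{-1/2})$, so it never covers more than that fraction of corrupted entries per sample.

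We answer two questions in the model of [1]. First, can $\epsilon$ be a small constant? It cannot: we construct a counterexample just above $\epsilon_*$. Second, is the power $d^{-1/2}$ needed? It is not. With the affinity and incidence conditions of [1] in force, the counterexample is asymptotically optimal for fixed noise, including its constant. It is optimal up to a power of $\log d$ for data-dependent noise. As in [1], the guarantees concern local optima.

### 1.1. Related Work

The affinity analysis of (1) is due to Soltanolkotabi and Candès [4]. To our knowledge, [1] is the best published guarantee for (2) in this model, and no lower bound on its balance requirement has been published. For the related $\ell_1$ factorization problem, Gong, Lai and Ma [5] prove local optimality through an inequality on the tangent space, as we do. They assume a random error support and rank below the square root of the matrix size. Here the support and column space are deterministic, and the rank is proportional to the number of samples. Errors sparse in every row and column also arise in matrix sketching [6], with random sketches on both sides.

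Several of our tools are borrowed. The counterexample uses the random covering argument of rate-distortion theory. The guarantees use Lewis-weight sampling [7, 8, 9], Maurey's empirical method [10], and a formula for generic intersections [11]. Series expansions of dual certificates are familiar from matrix completion [12], and freezing nearly violated constraints comes from discrepancy theory [13].

## 2. Guarantees and Their Limit

Fix $K\ge1$ and $\rho>1$. Let $\mathcal L_1,\dots,\mathcal L_K\subseteq\mathbb R^m$ be deterministic subspaces of dimension $d$, with sum $U$. Draw $N=\rho d$ independent standard Gaussian samples from each, and put $n=KN$. Following [1], an *extended subspace detection (ESD) point* is a local minimum of (2) at which $E'=E$ and $W_{ij}=0$ whenever samples $i,j$ come from different subspaces.

**Definition 1.** The *noise level* $m_e$ and the *incidence number* $n_e$ are the largest numbers of nonzero entries in a column and in a row of $E$, respectively.

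**Definition 2.** A set $S\subseteq[m]$ is *$\epsilon$-balanced* if every vector in $[-1,1]^S$ has an *extension* $y\in U^\perp$ with $|y_a|\le\epsilon$ for $a\notin S$. The space $U^\perp$ is *$(m_e,\epsilon)$-balanced* if every set of size at most $m_e$ is $\epsilon$-balanced.

The inequality is strict in [1], which makes no difference below. By linear programming duality, $S$ is $\epsilon$-balanced exactly when the following null space property holds:

$$\|x_S\|_1\le\epsilon\|x_{S^c}\|_1\qquad\text{for all }x\in U. \tag{3}$$

### 2.1. Previous Work

Let $\operatorname{aff}(\mathcal L_i,\mathcal L_j)^2$ be the sum of the squared cosines of the principal angles. Let $s$ be the largest number of zeros in a nonzero vector of some $\mathcal L_k$. Theorem 1 of [1] gives an ESD point for large $\lambda$, with probability $1-n^{-10}$, if

$$\frac{\operatorname{aff}(\mathcal L_i,\mathcal L_j)}{\sqrt d}\le\frac1{C\log n}\quad(i\ne j), \tag{4}$$

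$$n_e\le\frac1C\Big(\frac n{\log n}\Big)^{1/4},\qquad m>\rho d\,m_e+s, \tag{5}$$

and $U^\perp$ is $(m_e,1/(C\sqrt d))$-balanced.

### 2.2. The Balance Threshold

Fix $\eta\in(0,1)$. In each theorem, $d$ is sufficiently large in terms of $K,\rho,\eta$, and the constant in (4) is sufficiently large.

**Theorem 1 (counterexample).** *There are mutually orthogonal subspaces and a fixed noise matrix, with $m_e=1$ and $n_e=\lfloor\rho\rfloor+1$, such that:*

1. *Conditions (4) and (5) hold, and $U^\perp$ is $(1,(1+\eta)\epsilon_*)$-balanced.*
2. *With probability $1-o(1)$, program (2) has no ESD point for any $\lambda>0$.*

**Theorem 2 (fixed noise).** *Let $E$ be fixed independently of the samples, with $n_e\le n^{1/3}$. Suppose that (4) holds and $U^\perp$ is $(m_e,(1-\eta)\epsilon_*)$-balanced. With probability at least $1-n^{-10}$, program (2) has an ESD point for every sufficiently large $\lambda$.*

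**Theorem 3 (data-dependent noise).** *Suppose that (4) holds and $U^\perp$ is $(m_e,\log^{-5}d)$-balanced. With probability at least $1-n^{-10}$, simultaneously for every $E$ with noise level at most $m_e$ and incidence number at most $n^{1/3}$, program (2) has an ESD point for every sufficiently large $\lambda$.*

Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4.

### 2.3. Discussion

In Theorem 1, SSC would be subspace preserving on the clean data, and regression on the known subspaces would remove every error. The failure comes from estimating the subspaces and the errors together.

The guarantees drop the condition on $m$ in (5) and admit much denser noise. For example, let $U$ be spanned by the coordinate functions on $\{\pm1\}^{Kd}$. Khintchine's inequality gives (3) with $\epsilon=O(\delta\sqrt{\log(1/\delta)})$ for $|S|\le\delta m$ and small $\delta$. Theorem 2 then allows a fraction $(\log d)^{-1/2-o(1)}$ of a sample to be corrupted, subject to the incidence bound.

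The constant in $\epsilon_*$ has a simple origin. Off the noise support, the natural dual verifier has entries of variance $\epsilon^2/(\rho-1)$. Each of its columns effectively has $d^{1+o(1)}$ entries, and all must stay below one.

### 2.4. Notation for the Proofs

Constants $c,C$ may depend on $K,\rho,\eta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$, uniformly over the deterministic data. Unmarked norms are Euclidean or operator norms.

We usually treat one cluster at a time. Its clean data are $\Theta A$, where $\Theta$ has orthonormal columns and $A=[a_1,\dots,a_N]$ is a $d\times N$ standard Gaussian matrix. Let $V$ be the row space of $A$, let $P$ project orthogonally onto $\ker A$, and put $Q=I-P$. The noise of the cluster has support $\Omega$ and column supports $S_j$. Define

$$T=\{\Delta\in\mathbb R^{m\times N}:\ \Delta P\text{ has columns in }U\},\qquad \psi(\Delta)=\|\Delta_{\Omega^c}\|_1-\langle\operatorname{sgn}E,\Delta\rangle .$$

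Thus $\psi(\Delta)$ is the right derivative of $\|E-t\Delta\|_1$ at $t=0$. The space $T^\perp$ consists of the matrices with columns in $U^\perp$ and rows in $\ker A$.

Almost surely, each $a_j$ has a unique $\ell_1$-minimal representation by the other columns. It uses exactly $d$ columns and has a unique dual vector $z_j$. We also use two standard facts [14], valid with probability $1-e^{-cN}$. The singular values of $A$, also after deleting any one column, lie in $[c\sqrt N,C\sqrt N]$. Moreover, by Kashin's theorem,

$$\|x\|_1\ge c\sqrt N\|x\|\qquad\text{for }x\in V\cup\ker A. \tag{6}$$

## 3. Technical Details of the Counterexample

Put $\epsilon=(1+\eta)\epsilon_*$, $h=\lceil\log^4d\rceil$ and $M=\lfloor d/\log d\rfloor$. Divide the coordinates of $\mathbb R^{h^2}$ into $h$ blocks of size $h$. Let $\mathcal F$ be the set of vectors with exactly one nonzero entry, equal to $\pm\epsilon\sqrt h$, in each block. Such vectors have inner product only $\pm\epsilon$ with any flat unit vector on one block. Yet few of them suffice to cover a large convex set.

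### 3.1. A Covering Lemma

**Lemma 1.** *Fix $\beta\in(0,1)$ and let*

$$\mathcal C=\{\xi:\ \|\xi\|^2\le2\beta\epsilon^2\log d,\ \ \|\xi\|_\infty\le(\log d)/h\}.$$

*There are $f_1,\dots,f_M\in\mathcal F$ whose convex hull contains $(1-3/h)\mathcal C$.*

*Proof.* Fix a unit vector $y$, and let $\xi\in\mathcal C$ attain $s(y)=\max_{\mathcal C}\langle\cdot,y\rangle$. Put $t=\sqrt h\,\xi/\epsilon$, so that $\|t\|_\infty=o(1)$. Define a law $\mu$ on $\mathcal F$ by choosing, independently in each block, position $b$ and sign $\pm$ with probability $(1\pm t_b)/(2h)$. Its mean is $\xi$. Since $\langle f,y\rangle\le h$, the event

$$\langle f,y\rangle\ge s(y)-h^{-2} \tag{7}$$

has $\mu$-probability at least $1/(2h^3)$.

Let $\Lambda$ be the density of $\mu$ with respect to the uniform law. For fixed $\theta>0$, a Taylor expansion in each block gives

$$\mathbb E_\mu\Lambda^\theta\le\exp\Big((1+o(1))\frac{\theta(1+\theta)\|t\|^2}{2h}\Big)\le d^{\theta(1+\theta)\beta+o(1)}.$$

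Take $\beta<\beta'<1$ and $\theta$ small. Then $\mu(\Lambda>d^{\beta'})\le d^{-c}$, so (7) has uniform probability at least $d^{-\beta'}/(4h^3)$.

Hence $M$ independent uniform vectors all violate (7) with probability at most $\exp(-d^{1-\beta'-o(1)})$. Take a union bound over an $h^{-3}$-net of the sphere, of size at most $(3h^3)^{h^2}$. Some choice of the $f_a$ then satisfies $\max_a\langle f_a,y\rangle\ge s(y)-3h^{-2}$ for all unit $y$. Since $s(y)\ge1/h$, the inclusion follows. ∎

### 3.2. The Subspaces and the Noise

Apply Lemma 1 with $\beta=(1+\eta/2)^2/(1+\eta)^2$. Put $n_e=\lfloor\rho\rfloor+1$ and $R=\lceil N/n_e\rceil\le(1-c)d$. Sample $j$ of the first cluster receives the error $1$ in coordinate $i(j)=\lceil j/n_e\rceil$. There is no other noise.

For $i\le R$, choose a unit vector $u_i\in\mathbb R^{h^2}$ with entries $\pm h^{-1/2}$ on block $i\bmod h$. By Hoeffding's inequality, random signs achieve $|\langle u_i,u_{i'}\rangle|\le\epsilon$ for all $i\ne i'$. By construction, $|\langle u_i,f_a\rangle|=\epsilon$. With $\mathbf 1\in\mathbb R^N$, define

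$$U_0=\Big\{\big(x,\tfrac{c_1}N\mathbf 1,\dots,\tfrac{c_M}N\mathbf 1\big):\ x\in\mathbb R^R,\ \ \sum_ix_iu_i+\sum_ac_af_a=0\Big\}. \tag{8}$$

Taking the inner product of this relation with $u_i$ proves (3) on $U_0$ for $S=\{i\}$, $i\le R$. Each remaining coordinate is repeated $N$ times, so it satisfies (3) too.

We have $\dim U_0\le R+M<d$. Complete $U_0$ to a $d$-dimensional space $\mathcal L_1$ by adding indicator vectors of disjoint groups of $\lceil\log d\rceil$ new coordinates. Span the other $\mathcal L_k$ by further such indicators. The subspaces are orthogonal, and (3) still holds for every singleton.

Finally, replace every vector $x$ of these spaces by $(x,N^{-2}x,\dots,N^{-2}x)$, with $N$ small copies. This preserves orthogonality and (3). Every nonzero vector now has more than $N$ nonzero entries, which gives (5).

### 3.3. Final Step in the Proof of Theorem 1

**A direction that decreases the noise cost.** Put

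$$\xi_l=\rho\sum_{j\ne l}Q_{jl}u_{i(j)}.$$

By rotation invariance, $(Q_{jl})_{j\ne l}=\sqrt{Q_{ll}(1-Q_{ll})}\,\theta$ with $\theta$ uniform on the sphere. Also $Q_{ll}=1/\rho+o(1)$ w.o.p.

The matrix with columns $u_{i(j)}$ has unit columns, operator norm at most $\sqrt{2N/h}$, and rows of norm at most $\sqrt{2N}/h$. Concentration on the sphere therefore gives, with probability $1-o(1)$ and for all $l$,

$$\|\xi_l\|^2=\rho-1+o(1),\qquad\|\xi_l\|_\infty\le C\sqrt{\log d}/h .$$

So $(1+\eta/3)\xi_l\in\mathcal C$. By Lemma 1, $\xi_l=\sum_ac_{al}f_a$ with $\sum_a|c_{al}|\le1-\eta/5$. Choose these coefficients as functions of $V$.

Let column $l$ of $\Delta$ have the entry $\rho Q_{ll}$ in coordinate $i(l)$ and $c_{al}\mathbf 1/N$ in the $a$th group of (8), with the small copies appended. The linear map in (8) sends this column to $\rho\sum_jQ_{jl}u_{i(j)}$. Since $QP=0$, the columns of $\Delta P$ lie in $\mathcal L_1$. Since $\rho\operatorname{tr}Q=N$,

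$$\psi(\Delta)\le-\eta N/5+O(1). \tag{9}$$

Moreover $\|\Delta\|=O(1)$: the first $R$ rows have operator norm at most $\rho\sqrt{n_e}$, and the others have bounded Frobenius norm.

**Controlling the cost of $W$.** Suppose $(W,E)$ is an ESD point. With $E$ fixed, (2) is convex in $W$, so the first block of $W$ is the unique solution of (1) for $A$.

For $A'$ near $A$, let $\varphi(A')$ be the $\ell_1$ cost of representing its columns on the same supports. This function is smooth near $A$ and invariant under invertible row operations. Hence $\Gamma=\nabla\varphi(A)$ satisfies $\Gamma=\Gamma P$. Replacing $A$ by $OA$, with $O$ orthogonal, replaces $\Gamma$ by $O\Gamma$ and leaves $\Delta$ unchanged.

Let $\Gamma_l$ be a longest column of $\Gamma$. Let $x\in\mathcal L_1$ come from one of the added indicators, scaled so that $\|x\|_1=1$. Then $\|x\|\ge1/\log d$. For Haar-distributed $O$,

$$\mathbb E_O\langle O\Gamma,\Theta^T\Delta\rangle^2\le\|\Gamma\|_F^2\|\Delta\|^2/d\le CN\|\Gamma_l\|^2/d,$$

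while $|\langle O\Gamma_l,\Theta^Tx\rangle|\ge N^{-1/8}\|\Gamma_l\|/\sqrt d$ with probability $1-o(1)$. As $OA$ and $A$ have the same law, with probability $1-o(1)$ one of the two matrices

$$\Delta_*=\Delta\pm N^{3/4}xe_l^T$$

satisfies $\langle\Gamma,\Theta^T\Delta_*\rangle\le0$. By (9), it also satisfies $\psi(\Delta_*)<0$.

Write $\Delta_*P=\Theta F$ and $\Delta_*Q=\Theta'A$. Replace the first clean block by

$$(\Theta+t\Theta')(A+tF)=\Theta A+t\Delta_*+O(t^2),$$

and the first block of $W$ by the representation defining $\varphi(A+tF)$. This is a feasible curve through $(W,E)$. Along it, the objective has right derivative

$$\langle\Gamma,\Theta^T\Delta_*\rangle+\lambda\psi(\Delta_*)<0$$

for every $\lambda>0$. This contradicts local optimality. ∎

## 4. Technical Details of the Guarantees

We first reduce local optimality to positivity of $\psi$ on $T$. We then reduce the ambient dimension to $N^{1+o(1)}$ and prove positivity there for each noise model.

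### 4.1. Deterministic Guarantee

**Lemma 2.** *Suppose that (1) has a block-diagonal solution $W_0$ for which each block of $I-W_0$ has rank $N-d$. Suppose also that $\psi>0$ on $T\setminus\{0\}$ in every cluster. Then $(W_0,E)$ is an ESD point for all sufficiently large $\lambda$.*

*Proof.* In this proof, $T$ and $\psi$ denote the direct sum and the sum over clusters. Let $\Pi$ project onto $U^\perp$. By the rank assumption, $T$ is the kernel of $\Delta\mapsto\Pi\Delta(I-W_0)$.

A feasible point $(W,E-\Delta)$ satisfies $(L+\Delta)(I-W)=0$, and so

$$\Pi\Delta(I-W_0)=\Pi\Delta(W-W_0).$$

Thus $\operatorname{dist}(\Delta,T)=o(\|\Delta\|)$ as $W\to W_0$. Near $(W_0,E)$ we therefore have

$$\|E-\Delta\|_1-\|E\|_1\ge\psi(\Delta)\ge c_0\|\Delta\|$$

for some $c_0>0$ depending on the instance. If $\Lambda$ is an optimal multiplier for (1), then

$$\|W\|_1-\|W_0\|_1\ge-\langle\Lambda,L(I-W)\rangle=\langle\Lambda,\Delta(I-W)\rangle\ge-C_0\|\Delta\|.$$

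Any $\lambda\ge C_0/c_0$ works. ∎

### 4.2. The Rank Condition

**Lemma 3.** *The solution $W$ of (1) for $A$ has $\operatorname{rank}(I-W)=N-d$ w.o.p.*

*Proof.* Let $C_j$ be the support of column $j$ of $I-W$, so $j\in C_j$ and $|C_j|=d+1$. On the event of Section 2.4,

$$c\le\|z_j\|\le C,\qquad\langle z_j,a_j\rangle\ge c\sqrt N,\qquad|\langle z_j,a_i\rangle|\le1\ \ (i\ne j). \tag{10}$$

The last bound is dual feasibility. The middle one follows from strong duality and (6). The first then follows from the singular value bounds.

If $C_j\subseteq D$, then $z_j$ equals the dual vector of the problem restricted to $D$, which depends only on $A_D$. Every column outside $D$ must then lie in its slab $\{a:|\langle z_j,a\rangle|\le1\}$. We use this twice.

*(i) For some constant $\gamma>0$, w.o.p. $|C_i\cup C_j|>d+\gamma N$ for all $i\ne j$.*

By (10), tested against $a_i$, the distance from $z_i$ to the line through $z_j$ is at least $c$. Intersecting the slab of $z_j$ with that of $z_i$ thus multiplies its Gaussian measure by at most $1-c$.

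Fix $D_0\subseteq D$ and condition on $A_D$. The event $C_j=D_0$ says exactly that all columns outside $D_0$ lie in the slab of the dual vector computed from $A_{D_0}$. Hence

$$\Pr\big(C_j=D_0,\ C_i\subseteq D,\ \text{(10) holds}\big)\le(1-c)^{N-|D|}\Pr(C_j=D_0).$$

Sum over $D$ with $|D\setminus D_0|\le\gamma N$, then over $D_0,i,j$. For small $\gamma$ the sum is exponentially small.

*(ii) For some constant $b$, w.o.p. $|\bigcup_{j\in J}C_j|\ge N-b$ whenever $|J|\ge\gamma d$.*

If all $z_j$, $j\in J$, are within $\tau$ of a $k$-dimensional subspace, then (10) and Cauchy–Schwarz give

$$cN^{3/2}\le\sum_{j\in J}\langle z_j,a_j\rangle\le C\tau N^{3/2}+CN\sqrt k .$$

So we can greedily select $cN$ of them, each at distance at least $c$ from the span of its predecessors. Their slabs intersect in a set of Gaussian measure at most $e^{-cN}$. For fixed $J\subseteq D$ with $|D^c|>b$, the probability that this occurs and all these $C_j$ lie in $D$ is at most $e^{-cNb}$. There are at most $4^N$ pairs $(J,D)$, so a large $b$ suffices.

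*Conclusion.* Theorem 1.15 of [11] states that, for a generic $q\times N$ matrix and column sets $I_j$ of size at most $q$, the spans of these sets intersect in dimension

$$\max\Big(\sum_{t=1}^k\Big|\bigcap_{j\in J_t}I_j\Big|-(k-1)q\Big),$$

where the maximum is over partitions $J_1,\dots,J_k$ of the indices $j$. Apply this with $q=N-d$ and $I_j=C_j^c$ to a matrix with row space $\ker A$. Almost surely the formula holds for all set families at once. Each span is a hyperplane whose normal gives the coordinates of column $j$ of $I-W$. Therefore

$$\operatorname{rank}(I-W)=\min\sum_t(|D_t|-d),\qquad D_t=\bigcup_{j\in J_t}C_j .$$

Suppose that a partition gives a sum below $N-d$. Each singleton contributes one, so the other parts cover more than $d$ indices. By (i), there are fewer than $1/\gamma$ of those parts. One of them, say $J_1$, has size at least $\gamma d$.

By (ii), the remaining parts contribute less than $N-|D_1|\le b$. By (i), they are all singletons. But then they contribute $N-|J_1|\ge N-|D_1|$, a contradiction. ∎

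### 4.3. Reducing the Ambient Dimension

Let $r=\dim U\le Kd$. Lewis's theorem [7] provides weights $w_a\ge0$ and unit vectors $v_a\in\mathbb R^r$ such that $\sum_aw_av_av_a^T=I$ and $U$ consists of the vectors $x_a=w_a\langle v_a,\theta\rangle$. Then $\sum_aw_a=r$ and $\theta=\sum_ax_av_a$, so

$$\|\theta\|\le\|x\|_1,\qquad|x_a|\le w_a\|x\|_1. \tag{11}$$

Draw $m'=\lceil N\log^{13/2}N\rceil$ independent rows $b_i$, with $\Pr(b_i=a)=w_a/r$. Put $x'_i=rx_{b_i}/(m'w_{b_i})$ and $S'=\{i:b_i\in S\}$. The next lemma adapts the argument of [8, 9] to a set of small mass.

**Lemma 4.** *Suppose $\|x_S\|_1\le\alpha\|x\|_1$ on $U$, where $\log^{-5}d\le\alpha\le1$. Then w.o.p.*

$$\big|\,\|x'_{S'}\|_1-\|x_S\|_1\big|\le o(\alpha)\|x\|_1\qquad\text{for all }x\in U.$$

*Proof.* Put $\omega_a=w_a(1+\mathbf 1_S(a)/\alpha)$ and $\Sigma=\sum_a\omega_av_av_a^T\succeq I$. The total weight is at most $N^2$.

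Sample $N^{10}$ indices in proportion to $\omega$. Hoeffding's inequality and a net give weights $\omega'$ on these indices that reproduce both $\sum\omega_a|\langle v_a,\theta\rangle|$ and $\theta^T\Sigma\theta$ to within $1/2$, for all unit $\theta$. The corresponding matrix satisfies $\Sigma'\succeq\Sigma/2$.

Put $g_a=\Sigma'^{-1}v_a$. Then $\theta=\sum_a\omega'_a\langle v_a,\theta\rangle g_a$, and these coefficients have $\ell_1$ norm at most $3\|x\|_1$. Also $g_a^T\Sigma g_a\le4$. Hence $\mathbf 1_S(b_i)\langle v_{b_i},g_a\rangle$ is bounded by $2$ and has second moment at most $4\alpha/r$.

Let $p=\log N$ and let $\sigma_i$ be random signs. By symmetrization, contraction [15, Theorem 4.12] and Bernstein's inequality, the largest deviation over $\|x\|_1\le1$ has $L^p$ norm at most

$$\frac{Cr}{m'}\Big\|\max_{a:\,\omega'_a>0}\Big|\sum_i\sigma_i\mathbf 1_S(b_i)\langle v_{b_i},g_a\rangle\Big|\Big\|_{L^p}\le C\Big(\sqrt{\frac{p\alpha r}{m'}}+\frac{pr}{m'}\Big)=o(\alpha).$$

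Markov's inequality completes the proof. ∎

In Sections 4.4 and 4.5 we assume $m=\lceil N\log^{13/2}N\rceil$, and $U\subseteq\mathbb R^m$ is any fixed subspace.

### 4.4. Dual Verifiers for Fixed Noise

**Proposition 1.** *Let $\epsilon=(1-\eta)\epsilon_*$. Let $\Omega$ be fixed, with at most $n^{1/3}$ entries per row and $\epsilon$-balanced column supports. Fix vectors $x_j\in[-1,1]^{S_j}$. Then w.o.p. there is $Y\in T^\perp$ whose $j$th column equals $x_j$ on $S_j$ for every $j$, and which satisfies $\|Y_{\Omega^c}\|_\infty\le1-\eta/5$.*

Fix an extension $y_j$ of each $x_j$. Call column $j$ *light* if $|S_j|\le\sqrt N$, and *heavy* otherwise. At most $N^{5/6+o(1)}$ columns are heavy.

Put $\kappa=\eta/10$. A set $J$ of light columns is *admissible* if it omits at most $N^{1-\kappa}$ light columns. For such a set, let $q=|J|-d$, let $P_J$ project onto $\ker A_J$, and put $\widetilde P=(|J|/q)P_J-I$.

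#### 4.4.1. One Verifier per Column

**Lemma 5.** *Fix an admissible $J$. With probability at least $1-\exp(-N^{1-\kappa/2})$, there are $Y^j\in T^\perp$, $j\in J$, depending only on $A_J$ and supported on the columns $J$, with the following properties. On $\Omega$, $Y^j$ equals $x_j$ in column $j$ and zero elsewhere. For $(a,l)\notin\Omega$ with $l\in J$,*

$$\sum_{j\in J}\Big(Y^j_{al}-y_j(a)(\delta_{jl}+\widetilde P_{jl})\Big)^2\le C\epsilon^4. \tag{12}$$

*Proof.* Realize $\ker A_J$ as the row space of a $q\times|J|$ standard Gaussian matrix $B$, drawn conditionally on that row space. Put $G=B^TB/q$ and $H=G-I$. Then $\mathbb E[G\mid A_J]=I+\widetilde P$.

*Construction.* For a path $\pi=(j_0,\dots,j_k)$ in $J$, with repetitions allowed, let $H_\pi=\prod_{s=1}^kH_{j_{s-1}j_s}$. Define deterministic vectors $y_\pi\in U^\perp$ recursively. Set $y_{(j)}=y_j$, and let $y_{(\pi,l)}$ extend $-y_\pi|_{S_l}$, using Definition 2 after scaling. With $k_0=\lceil\log N\rceil$, put

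$$\widehat Y^j=\sum_{k<k_0}\ \sum_{\pi=(j,j_1,\dots,j_k)}H_\pi\,y_\pi\,e_{j_k}^TG\ \in\ T^\perp .$$

At $(a,l)\in\Omega$ this sum telescopes to

$$\delta_{jl}x_j(a)-\sum_{\pi=(j,j_1,\dots,j_{k_0-1},l)}H_\pi y_\pi(a). \tag{13}$$

Let $\Xi_{jl}=1$ if $S_j\cap S_l\ne\emptyset$, and $\Xi_{jl}=0$ otherwise. Each row of $\Xi$ has at most $CN^{5/6}$ ones. By induction, $|y_\pi(a)|$ is at most $\prod_s(\epsilon+\Xi_{j_{s-1}j_s})$ on $S_{j_k}$, and at most $\epsilon$ times this product elsewhere.

*Moment comparison.* Write $f\preccurlyeq g$ if the coefficients of $g$, as a formal polynomial in the entries of $H$, dominate the absolute values of those of $f$. By Wick's formula, every product of entries of $H$ has nonnegative expectation. So $f_j\preccurlyeq g_j$ for all $j$ implies

$$\mathbb E\Big(\sum_jf_j^2\Big)^{p/2}\le\mathbb E\Big(\sum_jg_j^2\Big)^{p/2}\qquad\text{for even }p .$$

Put $\widehat H=\epsilon H+\Xi\circ H$, where $\circ$ is the entrywise product. The error in (13) is $\preccurlyeq(\widehat H^{k_0})_{jl}$. For $(a,l)\notin\Omega$, with $\chi_a$ the indicator of row $a$ of $\Omega$,

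$$\widehat Y^j_{al}-y_j(a)G_{jl}\ \preccurlyeq\ \sum_{k=1}^{k_0-1}e_j^T\widehat H^k\big(\epsilon e_l+\epsilon He_l+\chi_a\circ He_l\big). \tag{14}$$

*Estimates.* For a fixed symmetric $0/1$ matrix $\Xi'$ with at most $D$ ones per row, [16, Corollary 2.2] gives

$$\mathbb E\|\Xi'\circ H\|\le C\log^3(2N)\big(\sqrt{D/q}+D/q\big).$$

As a function of $B$, this norm has gradient at most $2\|B\|/q$. The Gaussian inequality $\|f-\mathbb Ef\|_{L^s}\le C\sqrt s\,\|\nabla f\|_{L^s}$ bounds its fluctuation by $C\sqrt{s/N}$ for $s\le N$. The same fluctuation bound holds for $\|H\|$, whose mean is $O(1)$.

Take $p=2\lceil N^{1-\kappa/2}\rceil$. For $s\le(k_0+1)p$, both $\|\widehat H\|$ and the norm of the bracket in (14) have $L^s$ norm $O(\epsilon)$. For the term $\chi_a\circ He_l$, use the mask joining $l$ to the support of $\chi_a$.

By Hölder's inequality, the Euclidean norm over $j$ of the left side of (14) has $L^p$ norm at most $\sum_{k\ge1}(C\epsilon)^{k+1}=O(\epsilon^2)$. The error in (13) has $L^p$ norm at most $(C\epsilon)^{k_0}=N^{-\omega(1)}$.

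Jensen's inequality transfers these bounds to $\mathbb E[\widehat Y^j\mid A_J]\in T^\perp$. Markov's inequality, with failure probability $e^{-p}$ per bound, gives (12) and the prescribed values on $\Omega$ up to $N^{-\omega(1)}$.

*Exact values.* Repeat the construction with a single prescribed value $1$ at each position of $\Omega$ in the columns $J$. This gives at most $N^2$ elements of $T^\perp$ with bounded entries. Their values on these positions form the identity matrix up to $N^{-\omega(1)}$. A combination with coefficients $N^{-\omega(1)}$ therefore removes the remaining error. ∎

#### 4.4.2. Proof of Proposition 1

Summing the $Y^j$ and taking a union bound over all $mN$ entries would lose a factor $\sqrt2$ in $\epsilon$. We avoid this by freezing the few columns that become large.

**Covariances.** Split the light columns into $t=\lceil\log\log N\rceil$ nearly equal batches $F_1,\dots,F_t$. There are $\exp(O(N^{1-\kappa}\log N))$ admissible sets, so w.o.p. Lemma 5 holds for all of them. Let $\widetilde Y^j$ be $Y^j$ with column $j$ erased. Off $\Omega$, the erased entries are $O(\epsilon)$.

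We claim that w.o.p., for every admissible $J$, every batch $F$, and all positions off $\Omega$,

$$\sum_{j\in F\cap J}(\widetilde Y^j_{al})^2\le\frac{\epsilon^2}{(\rho-1)t}+C\epsilon^3,\qquad\Big|\sum_{j\in F\cap J}\widetilde Y^j_{al}\widetilde Y^j_{a'l'}\Big|\le C\epsilon^3\quad(l\ne l'). \tag{15}$$

For fixed $|c_j|\le1$, the sum $\sum_jc_j\widetilde P_{jl}\widetilde P_{jl'}$ is an $O(1)$-Lipschitz function of $P_J$. By concentration on the Grassmannian [14], it is within $\epsilon^3$ of its mean except with probability $2e^{-cN\epsilon^6}$. This survives the union bound over $J$.

For $l\ne l'$ the mean vanishes by sign symmetry. For $j\ne l$ we have $\mathbb E\widetilde P_{jl}^2\le d/(q(|J|-1))$, because $\operatorname{tr}\widetilde P^2=|J|d/q$. Finally, $\sum_{j\in F}y_j(a)^2\le\epsilon^2|F|+n^{1/3}$. Together with (12), these facts prove (15).

**Freezing.** Condition on such an $A$, and draw independent uniform signs $\sigma_j$. Process the batches in order. At step $s$, let $\mathcal B_s$ be the set of columns in which some earlier partial sum had an entry exceeding $1-\eta/2$ in absolute value.

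If $|\mathcal B_s|\le N^{1-\kappa}$, let $J_s$ consist of the light columns outside $\mathcal B_s\setminus F_s$. Otherwise let $J_s$ consist of all light columns. Using the verifiers for $J_s$, set

$$Z_s=Z_{s-1}+\sum_{j\in F_s}\sigma_j\widetilde Y^j,\qquad Z_0=0.$$

Fix an integer $k$ and distinct columns $l_1,\dots,l_k$. For any rows, times and signs, consider $\sum_{i\le k}\pm(Z_{s_i})_{a_il_i}$. The set $J_s$ depends only on earlier signs. So by (15), this is a sum of conditionally subgaussian increments with total variance parameter at most

$$(1+o(1))\frac{k\epsilon^2}{\rho-1}=(1+o(1))\frac{k(1-\eta)^2}{2\log d}.$$

Since $(1-\eta/2)^2>(1+\eta)(1-\eta)^2$, it exceeds $k(1-\eta/2)$ with probability at most $N^{-k(1+\eta)}$. There are $(2mt)^k=N^{k+o(1)}$ choices of rows, times and signs. Hence

$$\Pr(l_1,\dots,l_k\in\mathcal B_t)\le N^{-k\eta+o(1)}.$$

The $k$th factorial moment gives $\Pr(|\mathcal B_t|>N^{1-\kappa})\le N^{-k\eta/2}$. As $k$ is arbitrary, $|\mathcal B_t|\le N^{1-\kappa}$ w.o.p.

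By (15), w.o.p. every entry of every batch increment is at most $\eta/8$ in absolute value. After a column first exceeds $1-\eta/2$, it can change only in its own batch. Thus $\|Z_t\|_\infty\le1-\eta/4$.

Restore the erased entries and multiply on the right by $D=\operatorname{diag}(\sigma)$. The result has columns in $U^\perp$ and rows in $\ker(AD)$. It equals $x_j$ on each light $S_j$, vanishes on the heavy columns, and is at most $1-\eta/4+o(1)$ off $\Omega$. Since $AD$ and $A$ have the same law, such a matrix exists for $A$ w.o.p.

**Heavy columns.** Let $J$ be the set of all light columns. For a heavy column $u$, let $Y^{j,u}$ be the verifiers of Lemma 5 for the prescribed values $y_u|_{S_j}$. Put $g_u=-A_J^+a_u$, extended by zeros. The matrix

$$y_u(e_u+g_u)^T-\sum_{j\in J}g_u(j)Y^{j,u}$$

lies in $T^\perp$. On $\Omega$ it equals $x_u$ in column $u$ and zero elsewhere.

Sum these matrices over the heavy $u$. Off $\Omega$, the entries in heavy columns are at most $\epsilon$. Given $A_J$, the $g_u$ are independent centered Gaussian vectors with covariance at most $(C/N)I$. By (12), each entry off $\Omega$ in a light column is then centered Gaussian with variance at most $N^{-1/6+o(1)}$. All these entries are $o(1)$ w.o.p. Adding the light and heavy parts proves the proposition. ∎

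### 4.5. An Inequality for Data-Dependent Noise

The following statement does not involve the noise, which is why it applies to all noise patterns at once.

**Proposition 2.** *W.o.p., for every $\Delta\in T$ and every $Z$ with columns in $U^\perp$ and rows $Z_a$,*

$$|\langle Z,\Delta\rangle|\le\frac{C\log^{19/4}N}{\sqrt N}\,\max_a\|Z_a\|\,\|\Delta\|_1 .$$

*Proof.* Let $\|\Delta\|_1=1$ and $\ell=m/N$. Put $\mu_a=(\lfloor m\|\Delta_a\|_1\rfloor+1)/m$. Then $\sum_a\mu_a\le2$, and there are at most $4^m$ possible vectors $\mu$. For each, fix a basis matrix $\Phi$ of $U^\perp$ with $\Phi^T\operatorname{diag}(\mu)\Phi=I$. Its rows satisfy $\|\Phi_a\|^2\le m$.

The matrix $D=\Phi^T\Delta$ has rows in $V$, and

$$|\langle Z,\Delta\rangle|\le\sqrt2\,\max_a\|Z_a\|\,\|D\|_F .$$

It suffices to show that $\|D\|_F^2\le C\ell\log^3N/N$.

Let $J$ index the $N_1=\lceil(N+d)/2\rceil$ columns of $\Delta$ with the smallest $\ell_1$ norms. Each of these norms is at most $C/N$, so Cauchy–Schwarz gives $\|D_J\|\le C/\sqrt N$.

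W.o.p., $\|v_J\|\ge c\|v\|$ for all $v\in V$ and all sets $J$ of this size. Indeed, on $\|A\|\le C\sqrt N$, a net argument bounds the probability of $s_{\min}(A_J)\le\tau\sqrt N$ by $C^N\tau^{N_1-d}$. Thus the singular values satisfy $s_k(D)\le Cs_k(D_J)$.

*Compression.* Fix $\ell\le k\le d$. Draw $t=\lceil kN/\log N\rceil$ independent matrices, each equal to $\operatorname{sgn}(\Delta_{al})\Phi_a^Te_l^T$ with probability $|\Delta_{al}|$ for $l\in J$, and to zero otherwise. Their mean is $D_J$. Their norms are at most $\sqrt m$, and their two second-moment matrices have norms at most $1$ and $C\ell$. By the matrix Bernstein inequality [14], some outcome has an average $\widetilde D$ with

$$\|\widetilde D-D_J\|\le C\Big(\sqrt{\frac{\ell\log N}t}+\frac{\sqrt m\log N}t\Big)\le\zeta_k:=\frac{C'\sqrt\ell\,\log N}{\sqrt{kN}} .$$

Suppose $s_k(D_J)\ge(1+1/\tau)\zeta_k$. Then every unit vector in the top $k$-dimensional right singular subspace $F$ of $\widetilde D$ is within $\tau$ of the row space of $A_J$. The subspace $F$ is determined by $\mu$, $J$ and the outcome. So it belongs to a fixed list of size at most

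$$4^m\,2^N(2mN+1)^t\le e^{CkN}.$$

*Union bound.* For each $J$, write the row space of $A_J$ as the kernel of an $(N_1-d)\times N_1$ Gaussian matrix $B_J$. W.o.p. all these matrices have norm at most $C\sqrt N$. The closeness above then forces the restriction of $B_J$ to $F$ to have squared Frobenius norm at most $C\tau^2kN$. For fixed $F$, this has probability at most $(C\tau)^{k(N_1-d)}$.

For a small constant $\tau$, the union bound over the lists and over $k$ is exponentially small. Hence w.o.p. $s_k(D)\le C\zeta_k$ for all $\Delta$ and all $k\ge\ell$. Summing,

$$\|D\|_F^2\le\frac{C\ell}N+\sum_{\ell\le k\le d}\frac{C\ell\log^2N}{kN}\le\frac{C\ell\log^3N}N.\qquad∎$$

### 4.6. Final Step in the Proofs of Theorems 2 and 3

We return to arbitrary $m$ and check the hypotheses of Lemma 2.

**The noiseless solution.** This is the argument of [4]. The dual vector $z_j$ of a sample in cluster $k$ has norm $O(1)$ and a uniformly random direction. It is independent of the samples in any other cluster $k'$. With probability $1-n^{-11}$, all inner products of $\Theta_kz_j$ with such samples are at most $C\log n\cdot\operatorname{aff}(\mathcal L_k,\mathcal L_{k'})/\sqrt d$ in absolute value. By (4), this is below one. So the within-cluster solutions form a solution $W_0$ of (1), and Lemma 3 gives the rank condition.

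**The sampled problem.** Fix a cluster and sample rows as in Section 4.3, independently of $A$. Use primes for the sampled objects. The incidence number does not increase. Call the sample *successful* if

$$\|x'\|_1\ge\tfrac12\|x\|_1\ \text{ on }U,\qquad\psi'(\Delta')\ge N^{-2}\|\Delta'\|_1\ \text{ on }T'. \tag{16}$$

Let $\epsilon$ be the balance parameter of the theorem. Apply Lemma 4 to $S=[m]$ with $\alpha=1$, and to each $S_j$ with $\alpha=\epsilon$. W.o.p. the first part of (16) holds and each $S'_j$ is $(1+o(1))\epsilon$-balanced.

For Theorem 2, apply Proposition 1, with $\eta/2$ in place of $\eta$, to the signs of the noise. Since $\langle Y,\Delta'\rangle=0$,

$$\psi'(\Delta')\ge\frac\eta{10}\|\Delta'_{\Omega'^c}\|_1.$$

Apply it also with a single prescribed value $1$ at each position of $\Omega'$. This bounds every entry of $\Delta'_{\Omega'}$ by $\|\Delta'_{\Omega'^c}\|_1$. As $|\Omega'|\le N^{4/3+o(1)}$, (16) follows.

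For Theorem 3, let the columns of $Z$ extend the signs of $\Delta'$ on the sets $S'_j$. Then $\|Z_a\|^2\le2\epsilon^2N+n^{1/3}$, and Proposition 2 gives

$$\|\Delta'_{\Omega'}\|_1\le\langle Z,\Delta'\rangle+2\epsilon\|\Delta'\|_1\le C(\log N)^{-1/4}\|\Delta'\|_1 .$$

Again (16) follows.

By Fubini's theorem and Markov's inequality, w.o.p. over $A$ the sample is successful with conditional probability at least $1-N^{-4}$. In Theorem 3, one event for $A$ serves every allowed $E$, because Proposition 2 does not involve $E$ and Lemma 4 does not involve $A$.

**Return to the original rows.** Fix such an $A$ satisfying (6), and write $\psi(\Delta)=\sum_a\psi_a(\Delta_a)$. By (6) and $n_e=o(N)$, we have $\psi_a(v)\ge\|v\|_1/2$ for $v\in V$.

Let $\Delta\in T$ be nonzero and put $F=\Delta P$. If $F=0$, the rows of $\Delta$ lie in $V$ and $\psi(\Delta)>0$. Otherwise let

$$\phi_a=\min_{v\in V}\psi_a(F_a+v).$$

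Each $\psi_a$ is $1$-Lipschitz in $\ell_1$, so (11) gives $|\phi_a|\le\|F_a\|_1\le w_a\|F\|_1$. The minimizing rows form a matrix $\Delta_*\in T$ with $\Delta_*P=F$.

The sampled value $\psi'(\Delta_*')$ has mean $\sum_a\phi_a$ and is always at least $-r\|F\|_1$. On a successful sample it is at least $\frac12N^{-5/2}\|F\|_1$, because $\|F'\|_1\le\sqrt N\|\Delta'_*\|_1$. Therefore

$$\psi(\Delta)\ge\sum_a\phi_a\ge\big(\tfrac14N^{-5/2}-rN^{-4}\big)\|F\|_1>0 .$$

Lemma 2 now gives both theorems. ∎

## 5. Conclusion

For fixed noise, under the affinity and incidence conditions above, the balance requirement of [1] can be relaxed from order $d^{-1/2}$ to $\sqrt{(\rho-1)/(2\log d)}$ and asymptotically no further. The obstruction already appears for orthogonal subspaces with one error per sample, and no choice of $\lambda$ removes it. For noise chosen after the samples, the threshold lies between $\log^{-5}d$ and the same upper limit. We have not determined whether the two noise models have the same threshold.
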